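\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Od}{\mathcal{O}_d}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\expm}{expm}
\DeclareMathOperator{\sk}{skew}

\title{Coordinate descent on the orthogonal group at the rate of gradient descent for recurrent neural network training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate descent trains an orthogonal recurrent neural network of width $d$ with one Givens rotation per iteration. Its existing guarantees require about $d^2$ times more iterations than Riemannian gradient descent. We show that, for recurrent networks with smooth monotone activations, a randomized Gauss-Southwell rule reduces this factor to $O(d)$, and that the factor decreases further as the sequences get longer. For sequences of length $T$, target gradient norm $\eps$, and an initialization with evenly spread eigenvalues, it is $O(1+d/\sqrt T+(d/\eps)^{2/3})$. Gradient norms range up to $T$ in our normalization. When $T\ge d^2$ and $\eps\ge d$, a single rotation per iteration therefore achieves the guarantee of the full gradient method, up to an absolute constant. We also prove two lower bounds, valid for every method that moves by Givens rotations and sees gradients with a small relative error. The factor $d$ is optimal for short sequences, and smoothness alone cannot give a factor below $d^2/\log d$.
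\end{abstract}

\section{Introduction}

Keeping the recurrent matrix orthogonal is a classical way to let a recurrent neural network (RNN) carry information across long sequences \cite{Arjovsky,Henaff}. The hidden states of such a network obey
\begin{equation}\label{eq:rnn}
h_t=\phi(z_t),\qquad z_t=Wh_{t-1}+W_{\mathrm{in}}x_t,\qquad t=1,\dots,T,
\end{equation}
where $\phi$ acts entrywise and $W$ belongs to the group $\Od$ of $d\times d$ orthogonal matrices. Stochastic Riemannian gradient descent (SRGD) maintains the constraint with a matrix exponential, at a cost of $O(d^3)$ operations per update.

Massart and Abrol \cite{MA} proposed to replace this update by a rotation of two columns of $W$, which costs $O(d)$. In their experiments, moving along a very small fraction of the $D=d(d-1)/2$ coordinates decreased the loss almost as fast as SRGD. They expected the cheaper updates to compensate for the slower convergence in high dimension. Their analysis does not explain this behavior: it loses a factor $D$ in the number of iterations, and $D$ rotations are enough to write any SRGD step exactly.

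This paper asks how many rotations are needed to do the work of one SRGD iteration. For a general smooth function, the answer is indeed nearly $d^2$. For an RNN it is $O(d)$, and on long sequences it can be $O(1)$. The reason is that a perturbation of $W$ accumulates over many time steps only if it resonates with an eigenvalue of $W$. When the eigenvalues are spread out, few directions resonate. Those directions limit the stepsize of SRGD, but they are few enough that a random rotation can be much larger. Our main technical result is that this picture remains valid in the presence of a monotone nonlinearity, for arbitrary inputs.

\subsection{Related works}

\paragraph{Coordinate descent on the orthogonal group.}
Givens coordinate descent was studied in \cite{Shalit}, and extended to other manifolds in \cite{Gutman,Han24}. For uniform selection, \cite[Thm.~4.1]{Han24} bounds the squared gradient norm after $K$ iterations by $O(DL/K)$, where $L$ is the smoothness constant. That work also reuses one gradient for several rotations, as we do. Updating a random $r\times r$ block loses a factor of order $d^2/r^2$ \cite{Han25}, which again amounts to $d^2$ rotations per gradient step. Unbiased sparse estimates of the Riemannian gradient, applied through Givens rotations, were introduced in \cite{Choromanski}. Exact coordinate steps for least squares problems are treated in \cite{Xu}, without a rate. A minibatch of $n$ sequences has a gradient of rank at most $2nT$, so an SRGD step can also be written with $O(d\min\{d,nT\})$ rotations. This saves nothing once $nT\ge d$.

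\paragraph{Sampling rules and the trace of the Hessian.}
Euclidean coordinate descent with importance sampling is governed by the sum of the coordinatewise smoothness constants \cite{Nesterov}. Rates depending on the trace of a local Hessian bound are known for random directions \cite{Malladi}, where a small trace is an assumption. Here we derive such a bound from \eqref{eq:rnn}, and show that it persists during training. Our selection probabilities come from entrywise matrix sparsification \cite{AM}, specifically from the hybrid $\ell_1/\ell_2$ rule of \cite{Kundu}. Our use of the spacing of the eigenvalues is in the spirit of the large sieve \cite{Montgomery}.

\paragraph{Lower bounds.}
Our hard functions adapt the randomly rotated chain of \cite{Carmon}, together with the idea of an oracle that conceals the next link \cite{Arjevani}. Those works count gradient evaluations, whereas we count rotations. We also use the covering argument by which \cite{FB} show that approximating one generic orthogonal matrix takes $\Omega(d^2/\log d)$ rotations.

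\subsection{Contributions}
We analyze stochastic Riemannian coordinate descent with a randomized Gauss-Southwell rule. Theorem~\ref{thm:main} shows that, on RNN losses, $d$ rotations per iteration match the SRGD guarantee from any starting point. It also shows that one rotation per iteration loses only a factor $O(1+d/\sqrt T+(d/\eps)^{2/3})$ when the initial eigenvalues are evenly spaced. For the random initialization of \cite{MA}, the term $1$ becomes $\log d$. Nothing is assumed about the sparsity of the gradients or the spectra of the later iterates. Theorem~\ref{thm:lower} gives the two lower bounds. To our knowledge, these are the first results showing that the relative cost of coordinate descent decreases with the sequence length.

\section{Randomized Gauss-Southwell descent on the orthogonal group}

We consider the problem
\begin{equation}\tag{P}
\min_{W\in\Od} f(W):=\E_\xi F(W;\xi),\qquad F(W;\xi)=\ell_\xi(h_1,\dots,h_T).
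\end{equation}
A sample $\xi$ specifies $h_0$, the inputs and the loss $\ell_\xi$. The parameters other than $W$ are held fixed.

\subsection{Geometry of the orthogonal group}
We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_\op$ for the spectral norm. Tangent vectors at $W$ have the form $W\Omega$ with $\Omega$ skew-symmetric, and the corresponding geodesic is $t\mapsto W\expm(t\Omega)$. If $\nabla^e f$ is the Euclidean gradient, the Riemannian gradient is
\[
\nabla f(W)=W\sk(W^\top\nabla^e f(W)),\qquad \sk(M):=(M-M^\top)/2 .
\]
As in \cite{MA}, a function is called $L$-smooth if, for all $W$ and all skew-symmetric $\Omega$,
\begin{equation}\label{eq:smooth}
|f(W\expm\Omega)-f(W)-\langle\nabla f(W),W\Omega\rangle|\le \tfrac L2\|\Omega\|^2 .
\end{equation}
For $j<l$, let $A_{jl}=e_je_l^\top-e_le_j^\top$. The matrix $\expm(\theta A_{jl})$ is a Givens rotation, and multiplying $W$ by it costs $O(d)$ operations.

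We say that $W$ is \emph{$\nu$-spread} if, for every $\omega\ge0$, each arc of the unit circle of length $\omega$ contains at most $\nu+d\omega$ eigenvalues of $W$. Evenly spaced eigenvalues give $\nu=1$. The initialization of \cite{MA} consists of independent $2\times2$ rotations whose angles have density at most $(1+\pi^2)/(4\pi)<0.87$. By Chernoff's inequality and a union bound over a grid of arcs, it is $O(\log d)$-spread with high probability.

\subsection{The guarantee of stochastic Riemannian gradient descent}
Let $g^k=\nabla f(W^k)$ and let $\tilde g^k$ be a tangent vector estimating it. SRGD \cite{Bonnabel} iterates $W^{k+1}=W^k\expm(-\alpha W^{k\top}\tilde g^k)$. Suppose that $f$ is $O(L)$-smooth, that $f(W^0)-\min f\le\Delta$, and that the estimates are unbiased with variance $\sigma^2$. The usual descent argument \cite{GL} brings the average of $\E\|g^k\|^2$ below $\eps^2$ in $O(K_0)$ iterations, where
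\begin{equation}\label{eq:K0}
K_0:=\frac{L\Delta}{\eps^2}\Big(1+\frac{\sigma^2}{\eps^2}\Big).
\end{equation}
This is our point of comparison. With one uniformly chosen coordinate per iteration, the same argument gives $O(DK_0)$.

\subsection{Proposed algorithm}
The Gauss-Southwell rule picks the largest partial derivative. Algorithm~\ref{alg} favors large partial derivatives at random, and chooses the angle so that the step is unbiased to first order. It applies $s$ rotations per iteration, and $s=1$ is the setting of \cite{MA}. We write $\|G\|_1$ for the sum of the absolute values of all entries of $G$.

\begin{algorithm}[h]
\caption{Coordinate descent with the randomized Gauss-Southwell rule}\label{alg}
\begin{algorithmic}[1]
\State Choose $W^0\in\Od$, a stepsize $\alpha$ and an integer $s\ge1$.
\For{$k=0,\dots,K-1$}
\State Compute $G=W^{k\top}\tilde g^k$. If $G=0$, set $W^{k+1}=W^k$ and go to the next iteration.
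\State For $j<l$, set $p_{jl}=G_{jl}^2/\|G\|^2+|G_{jl}|/\|G\|_1$. \Comment{These sum to one.}
\For{$i=1,\dots,s$}
\State Draw $(j,l)$ from $p$, independently, and set $R_i=\expm(\theta_{jl}A_{jl})$ with $\theta_{jl}=-\alpha G_{jl}/(s\,p_{jl})$.
\EndFor
\State $W^{k+1}=W^kR_1\cdots R_s$.
\EndFor
\end{algorithmic}
\end{algorithm}

Backpropagation produces $G$ directly, with no product of $d\times d$ matrices (see \eqref{eq:B}). The selection step reads all partial derivatives, as the deterministic rule does, and the update costs $O(sd)$. The algorithm never computes an eigenvalue or a coordinatewise curvature.

\subsection{Convergence analysis}

\begin{assumption}\label{ass:net}
There are $\beta\ge1$ and $a\in\{0,\frac12,1\}$ such that the following hold for every sample.
\begin{enumerate}
\item The activation is $C^1$ with $0\le\phi'\le1$. If $a=0$, it is affine. If $a>0$, the function $(1-\phi')^a$ is $\beta$-Lipschitz.
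\item For all $W\in\Od$ and $0\le t\le T$, we have $|h_t|\le1$.
\item On the product of the unit balls, the loss satisfies $\sum_t|\nabla_t\ell|\le1$ and
\[
|\ell(h+\delta)-\ell(h)-\langle\nabla\ell(h),\delta\rangle|\le\tfrac\beta2\max_t|\delta_t|^2 ,
\]
where $\nabla_t$ is the gradient with respect to $h_t$.
\end{enumerate}
We set $L:=\beta T^{2+a}$.
\end{assumption}

The case $a=\frac12$ includes tanh, the sigmoid and softplus, and $a=1$ includes ELU. The third item covers a loss at the final time, as well as an average of losses over time. The constants $1$ are normalizations, since rescaling the states and the loss only changes $\beta$. They imply $\|\nabla f\|\le T$ and $\max f-\min f\le2$.

Lemma~\ref{lem:curv} below shows that $f$ is $O(L)$-smooth. In each of the three cases the exponent $2+a$ is attained, even at an $O(1)$-spread matrix (Appendix~\ref{app:sharp}). Thus the comparison with \eqref{eq:K0} uses the correct dependence of the smoothness constant on $T$.

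Let $\calF^k$ be the history before $\tilde g^k$ is drawn.

\begin{assumption}\label{ass:noise}
For some $\sigma\ge0$ and all $k$,
\[
\|\E[\tilde g^k|\calF^k]-g^k\|\le\tfrac12\|g^k\|,\qquad
\E[\|\tilde g^k\|^2|\calF^k]\le4(\|g^k\|^2+\sigma^2),\qquad \|\tilde g^k\|\le2T .
\]
\end{assumption}

Minibatch gradients of variance at most $\sigma^2$ satisfy this assumption. As in \cite{MA}, some bias is allowed.

\begin{theorem}[Convergence rate]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{ass:net} and~\ref{ass:noise} hold, let $\eps>0$, and let $\Delta\in(0,2]$ satisfy $f(W^0)-\min f\le\Delta$. Consider either of two cases.
\begin{enumerate}
\item[(a)] The matrix $W^0$ and the integer $s$ are arbitrary, and $\kappa=d$.
\item[(b)] The matrix $W^0$ is $\nu$-spread, $1\le s\le L/T^2$, and
\[
\kappa=\nu+\frac{d}{\sqrt T}+\Big(\frac d\eps\Big)^{2/3}.
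\]
\end{enumerate}
If $K\ge C(1+\kappa/s)K_0$ and $\alpha=64\Delta/(K\eps^2)$, then Algorithm~\ref{alg} satisfies
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla f(W^k)\|^2\le\eps^2
\]
with probability at least $3/4$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Case (a) with $s=d$ needs $O(K_0)$ iterations. Each update then costs $O(d^2)$, like that of unconstrained stochastic gradient descent.

Case (b) always allows $s=1$. Gradient norms can be of order $T$, and for every target $\eps\ge\sqrt T$ we have $\kappa=O(\nu+d/\sqrt T)$. If $\nu=O(1)$, $T\ge d^2$ and $\eps\ge d$, then \emph{$O(K_0)$ iterations with one rotation each suffice}. For the smaller target $\eps=1$, we still get $\kappa=O(\nu+d^{2/3})$ once $T\ge d^{2/3}$.

The main ingredient is a bound on the total curvature of the loss. For $W$ with eigenvalues $\lambda_1,\dots,\lambda_d$, and $0<\gamma\le1$, define
\[
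m_\gamma(W):=\max_{|\zeta|=1}\ \sum_{j=1}^d\frac{\gamma^2}{|1-(1-\gamma)\zeta\lambda_j|^2}\ \le d .
\]
This is a smoothed count of the eigenvalues in the most crowded arc of length $\gamma$. A positive semidefinite quadratic form $q$ on $\R^{d\times d}$ is called \emph{$m$-admissible} if
\[
\tr q:=\sum_{j,l}q(e_je_l^\top)\le m
\qquad\text{and}\qquad
q(E)\le\sum_t|Ew_t|^2\quad\text{for all }E,
\]
for some vectors $w_t$ with $\sum_t|w_t|^2\le1$. In particular, $q(E)\le\|E\|_\op^2$.

\begin{lemma}[Total curvature]\label{lem:curv}
Under Assumption~\ref{ass:net}, fix a sample, $W\in\Od$ and $\gamma\in[T^{-1/2},1]$. The matrix $B=W^\top\nabla^eF(W)$ has nuclear norm at most $T$. Moreover, there are $m_\gamma(W)$-admissible forms $q_1,q_2$ such that, for every orthogonal $Q=I+E$ with $\|E\|_\op\le2\gamma$,
\[
|F(WQ)-F(W)-\langle B,E\rangle|\le CL\big(q_1(E)+q_2(E^\top)\big),
\]
where $C$ is an absolute constant.
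\end{lemma}
\begin{proof}
See Appendix~\ref{app:curv}.
\end{proof}

A single direction may have curvature of order $L$. The lemma says that the curvatures along all $D$ coordinates add up to only $O(m_\gamma(W)L)$.

\section{Lower bounds}

A \emph{Givens method} starts at $W^0=I$. At each step it observes $\tilde g(W^k)$, where $\tilde g$ is a fixed tangent vector field, and multiplies $W^k$ on the right by one Givens rotation. The pair and the angle may depend arbitrarily on all past observations and on internal randomness. This covers block updates, momentum and any selection rule based on gradients. The field is \emph{$\delta$-accurate} if
\[
\|\tilde g(W)-\nabla f(W)\|\le\delta\|\nabla f(W)\|\qquad\text{for all }W\in\Od .
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $\delta\in(0,\frac12]$ there are $c,C>0$ with the following property. Let $C\eps^2\le\Delta\le1$ and $d\ge C\eps^{-2}\log d$, with $d\ge2$. In each case below, there is a random function $f$ with $f(I)-\min f\le\Delta$, and a $\delta$-accurate field, such that the conclusion holds with probability at least $3/4$ for every Givens method.
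\begin{enumerate}
\item[(i)] The function $f$ is an RNN loss satisfying Assumption~\ref{ass:net} with $T=L=1$. Every iterate with $k\le c\,d\,\Delta/\eps^2$ has $\|\nabla f(W^k)\|>\eps$.
\item[(ii)] The function $f$ is $1$-smooth. Every iterate with $k\le c\,(d^2/\log d)\,\Delta/\eps^2$ and $f(W^k)\le f(I)$ has $\|\nabla f(W^k)\|>\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\paragraph{Short sequences.}
The field in (i) satisfies Assumption~\ref{ass:noise} with $\sigma=0$. Together with Theorem~\ref{thm:main}(a), this shows that the optimal number of rotations in this setting is $\Theta(d\Delta/\eps^2)$.

\paragraph{General smooth functions.}
The instances in (ii) satisfy the smoothness and gradient assumptions of \cite{MA}. Factoring each step of gradient descent into $D$ rotations solves them with $O(d^2\Delta/\eps^2)$ rotations. No Givens method improves on this by more than $O(\log d)$. Any larger gain must therefore use further structure, such as that of \eqref{eq:rnn}.

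\section{Conclusions}
One SRGD iteration is worth nearly $d^2$ Givens rotations for a general smooth function, $O(d)$ rotations for an RNN, and as few as $O(1)$ rotations for an RNN on long sequences. The last bound rests on a resonance estimate that holds for nonlinear networks and arbitrary inputs.

These results compare worst-case guarantees, and we have not optimized the constants. They do not reduce the cost of backpropagation, which dominated the timings in \cite{MA}. They exclude nonsmooth activations such as modReLU, and the lower bounds concern methods that use inexact gradients and no function values. We do not know whether the terms $d/\sqrt T$ and $(d/\eps)^{2/3}$ are necessary.

\section{Appendices}

Except in Appendix~\ref{app:lower}, the letters $c$ and $C$ denote absolute constants that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

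\paragraph{An exact expansion.}
Let $D_t=\mathrm{diag}(\phi'(z_t))$. Backpropagation computes
\begin{equation}\label{eq:B}
p_{T+1}=0,\qquad \mu_t=\nabla_t\ell+p_{t+1},\qquad p_t=W^\top D_t\mu_t,\qquad B=\sum_{t=1}^Tp_th_{t-1}^\top .
\end{equation}
Since $|p_t|\le|\mu_t|\le1$, the nuclear norm of $B$ is at most $T$.

Let $\delta_t$ and $v_t$ be the changes in $h_t$ and $z_t$ when $W$ is replaced by $WQ$. Then $\delta_0=0$ and
\[
v_t=WQ\delta_{t-1}+WEh_{t-1}.
\]
Because $0\le\phi'\le1$, each entry of $\delta_t$ lies between $0$ and the corresponding entry of $v_t$. Set
\[
V=\max_t|v_t|,\qquad \calD_t=\langle v_t-\delta_t,v_t\rangle,\qquad \calD=\sum_t\calD_t,\qquad r_t=\delta_t-D_tv_t ,
\]
so that $|\delta_t|\le V$ and $|v_t-\delta_t|^2\le\calD_t$. We have
\[
\langle\mu_t,\delta_t\rangle=\langle\mu_t,r_t\rangle+\langle p_t,\delta_{t-1}+E\delta_{t-1}+Eh_{t-1}\rangle .
\]
Substitute $\nabla_t\ell=\mu_t-p_{t+1}$ in the first-order expansion of $\ell$. The terms $\langle p_t,\delta_{t-1}\rangle$ telescope, which leaves
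\begin{equation}\label{eq:expand}
|F(WQ)-F(W)-\langle B,E\rangle|\le\frac\beta2V^2+\sum_t|\langle\mu_t,r_t\rangle|+\Big|\sum_t\langle E^\top p_t,\delta_{t-1}\rangle\Big| .
\end{equation}

\paragraph{Comparison with a damped linear network.}
Define $\eta_0=0$, $\pi_{T+1}=0$ and
\[
\eta_t=(1-\gamma)W\eta_{t-1}+WEh_{t-1},\qquad \pi_t=(1-\gamma)W^\top\pi_{t+1}+E^\top p_t .
\]
Both sequences are linear in $E$. Let $S=\sum_{t=1}^T|\eta_t|^2$ and $S'=\sum_{t=1}^T|\pi_t|^2$. We claim that
\begin{equation}\label{eq:compare}
V^2+\calD\le CT\gamma^2S .
\end{equation}
For real numbers $v,\delta,\eta$ with $\delta$ between $0$ and $v$,
\[
(v-\eta)^2-(\delta-\eta)^2=(v-\delta)(v+\delta)-2\eta(v-\delta)\ge\tfrac12(v-\delta)v-2\eta^2 .
\]
Here we used $2\eta(v-\delta)\le\frac12(v-\delta)^2+2\eta^2$ and $(v-\delta)\delta\ge0$. Summing over the entries gives
\[
|\delta_t-\eta_t|^2+\tfrac12\calD_t\le|v_t-\eta_t|^2+2|\eta_t|^2 .
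\]
Next, $v_1=\eta_1$ and $v_{t+1}-\eta_{t+1}=WQ(\delta_t-\eta_t)+W(E+\gamma I)\eta_t$. Hence $|v_t-\eta_t|\le y_t$, where $y_1=0$ and $y_{t+1}=|\delta_t-\eta_t|+3\gamma|\eta_t|$. By Young's inequality and $T\gamma^2\ge1$,
\begin{align*}
y_{t+1}^2+\tfrac12\calD_t&\le(1+\tfrac1T)(y_t^2+2|\eta_t|^2)+9(1+T)\gamma^2|\eta_t|^2\\
&\le(1+\tfrac1T)y_t^2+22T\gamma^2|\eta_t|^2 .
\end{align*}
Iterating, and using $(1+1/T)^T\le3$, we obtain $y_{t+1}^2+\frac12\sum_{i\le t}\calD_i\le66T\gamma^2S$. Since $|v_t|\le y_t+\sqrt S$, this proves \eqref{eq:compare}.

\paragraph{The activation term.}
We show that
\begin{equation}\label{eq:act}
\sum_t|\langle\mu_t,r_t\rangle|\le C\beta T^a(V^2+\calD).
\end{equation}
If $a=0$, then $r_t=0$. If $a=1$, then $|r_t|\le\beta V^2/2$. If $a=\frac12$, let $\psi=\sqrt{1-\phi'}$. Entrywise, we have $r=-\int_0^v(\psi(z+x)^2-\psi(z)^2)\,dx$ and $\int_0^v\psi(z+x)^2\,dx=v-\delta$. The Lipschitz property of $\psi$ and the Cauchy-Schwarz inequality give
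\[
|r|\le\beta|v|\Big(\psi(z)|v|+\sqrt{v(v-\delta)}\Big).
\]
Therefore
\[
|\langle\mu_t,r_t\rangle|\le\beta V^2\,|(I-D_t)^{1/2}\mu_t|+\beta V\sqrt{\calD_t}.
\]
Moreover,
\[
\sum_t|(I-D_t)^{1/2}\mu_t|^2\le\sum_t(|\mu_t|^2-|p_t|^2)\le\sum_t(|\mu_t|^2-|p_{t+1}|^2)\le2\sum_t|\nabla_t\ell|\le2 .
\]
The Cauchy-Schwarz inequality in $t$ now yields \eqref{eq:act}.

\paragraph{The cross term.}
Summation by parts gives
\[
\sum_{t=1}^T\langle E^\top p_t,\delta_{t-1}\rangle=\sum_{t=1}^{T-1}\langle\pi_{t+1},\,\delta_t-(1-\gamma)W\delta_{t-1}\rangle .
\]
The second argument equals $(\delta_t-v_t)+W(E+\gamma I)\delta_{t-1}+WEh_{t-1}$. Since $WEh_{t-1}=\eta_t-(1-\gamma)W\eta_{t-1}$, this sequence has $\ell_2$ norm at most
\[
\sqrt{\calD}+3\gamma\sqrt T\,V+2\sqrt S\le CT\gamma^2\sqrt S .
\]
The last term of \eqref{eq:expand} is thus at most $CT\gamma^2\sqrt{SS'}$. With \eqref{eq:compare} and \eqref{eq:act}, the whole right-hand side of \eqref{eq:expand} is at most $C\beta T^{1+a}\gamma^2(S+S')$. This is the stated bound, with
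\[
q_1(E)=\gamma^2S/T,\qquad q_2(E^\top)=\gamma^2S'/T .
\]

\paragraph{Admissibility.}
The sequence $\eta$ is the convolution of $(WEh_{t-1})_t$ with the kernel $((1-\gamma)W)^i$, $i\ge0$, whose spectral norms sum to $1/\gamma$. Hence $q_1(E)\le T^{-1}\sum_t|Eh_{t-1}|^2$.

For the trace, let $\hat h_l(\zeta)=\sum_{t=0}^{T-1}(h_t)_l\,\zeta^t$. Extending the convolution to all times and applying Parseval's identity, we get
\[
q_1(e_je_l^\top)\le\frac{\gamma^2}T\int_{|\zeta|=1}\big|(I-(1-\gamma)\zeta W)^{-1}We_j\big|^2\,|\hat h_l(\zeta)|^2,
\]
where the circle carries the uniform probability measure. As $W$ is normal, the sum over $j$ of the first factor is at most $m_\gamma(W)/\gamma^2$. Also $\sum_l\int|\hat h_l|^2=\sum_{t<T}|h_t|^2\le T$. Thus $\tr q_1\le m_\gamma(W)$. The same argument applies to $q_2$, with time reversed and with $W^\top$ and $p_t$ in place of $W$ and $h_{t-1}$. \qed

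\medskip
Taking $\gamma=1$ and $Q=\expm\Omega$, and using $\|Q-I-\Omega\|_\op\le\|\Omega\|_\op^2/2$, shows that $f$ is $O(L)$-smooth.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound two moments of the update.

\begin{lemma}\label{lem:mom}
Fix $G$, and let $Q=R_1\cdots R_s$ be drawn as in Algorithm~\ref{alg}. Put $b=\alpha\|G\|/s$ and suppose that $db\le1$. Then $\|Q-I\|_\op\le sdb$ and
\begin{equation}\label{eq:mean}
\|\E Q-I+\alpha G\|_\op\le2\alpha^2\|G\|^2(1+d/s).
\end{equation}
For every $m$-admissible form $q$, both $\E\,q(Q-I)$ and $\E\,q(Q^\top-I)$ are at most
\begin{equation}\label{eq:var}
4\alpha^2\|G\|^2\Big(1+\frac{m+d(db)^2}{s}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The two terms of $p_{jl}$ give, respectively,
\[
p_{jl}\theta_{jl}^2\le b^2\qquad\text{and}\qquad|\theta_{jl}|\le\alpha\|G\|_1/s\le db .
\]
The second bound implies $\|Q-I\|_\op\le sdb$.

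Write one rotation as $R=I+\theta_{jl}A_{jl}+N_{jl}$, and let $\Pi_{jl}$ be the projection onto the coordinates $j,l$. Then
\[
N_{jl}=\Pi_{jl}N_{jl}\Pi_{jl},\qquad\|N_{jl}\|_\op\le\theta_{jl}^2/2,\qquad\sum_{j<l}|\Pi_{jl}w|^2\le d|w|^2 .
\]
For unit vectors $w,w'$, it follows that
\[
|\langle w,(\E N)w'\rangle|\le\frac{b^2}2\sum_{j<l}|\Pi_{jl}w||\Pi_{jl}w'|\le\frac{db^2}2 .
\]
The matrix $\bar R=\E R=I-(\alpha/s)G+\E N$ is therefore a contraction with $\|\bar R-I\|_\op\le2b$. Consequently $\|\bar R^s-I\|_\op\le2sb$ and $\|\bar R^s-I-s(\bar R-I)\|_\op\le2s^2b^2$. Since $\E Q=\bar R^s$, this proves \eqref{eq:mean}.

For \eqref{eq:var}, use the martingale decomposition
\[
Q-I=(\bar R^s-I)+\sum_{i=1}^sR_1\cdots R_{i-1}(R_i-\bar R)\bar R^{s-i}.
\]
The cross terms in $\E\,q(Q-I)$ vanish, and the first term contributes at most $4s^2b^2$. Fix contractions $U,U'$. The map $E\mapsto UEU'$ is a contraction for the Frobenius norm, so composing $q$ with it does not increase the trace. As the matrices $A_{jl}/\sqrt2$ are orthonormal, $\sum_{j<l}q(UA_{jl}U')\le2m$. Centering can only decrease a second moment, so
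\begin{align*}
\E\,q(U(R-\bar R)U')&\le\E\,q(U(R-I)U')\\
&\le2b^2\sum_{j<l}q(UA_{jl}U')+2\sum_{j<l}p_{jl}\frac{\theta_{jl}^4}4\sum_t|\Pi_{jl}U'w_t|^2\\
&\le b^2\big(4m+d(db)^2/2\big).
\end{align*}
Summing over $i$ gives \eqref{eq:var}. Finally, $Q^\top$ has the distribution of the update built from $-G$.
\end{proof}

The next lemma shows that the eigenvalues cannot cluster within a sizeable distance of $W^0$.

\begin{lemma}\label{lem:spread}
In case (b), let $\gamma=T^{-1/2}$ and $\rho=1000\,\kappa^{3/2}/d$. Every $W\in\Od$ with $\|W-W^0\|\le\rho$ satisfies $m_\gamma(W)\le C\kappa$.
\end{lemma}

\begin{proof}
By the Hoffman-Wielandt theorem \cite{HW}, the eigenvalues of the normal matrices $W$ and $W^0$ can be paired so that $\sum_j|\lambda_j-\lambda_j^0|^2\le\rho^2$. At most $10^6\kappa$ pairs are more than $\kappa/d$ apart.

Fix $|\zeta|=1$, and let $n(r)$ be the number of $j$ with $|1-\zeta\lambda_j|\le r$. The points of the circle within distance $r+\kappa/d$ of $\bar\zeta$ form an arc of length at most $\pi(r+\kappa/d)$. Hence
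\[
n(r)\le10^6\kappa+\nu+\pi\kappa+\pi dr .
\]
Since $|1-(1-\gamma)\zeta\lambda_j|\ge\max\{\gamma,|1-\zeta\lambda_j|/2\}$, the sum defining $m_\gamma(W)$ is at most
\[
\int_0^1n(2\gamma/\sqrt x)\,dx\le C\kappa+4\pi d\gamma\le C\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (b) we may assume $\kappa\le d$, as otherwise case (a) applies. In case (a), let $\gamma=1$ and $\tau=\infty$. In case (b), let $\gamma=T^{-1/2}$, and let $\tau$ be the first $k$ with $\|W^k-W^0\|>\rho$. In both cases $m_\gamma(W^k)\le C\kappa$ for $k<\tau$, and $d\le\kappa\sqrt T$. Put $L'=L(1+\kappa/s)$. The choice of $\alpha$ gives
\begin{equation}\label{eq:alpha}
\alpha L'(1+\sigma^2/\eps^2)\le c_0,
\end{equation}
where $c_0$ can be made arbitrarily small by increasing the constant in the theorem.

\paragraph{Descent.}
Since $\|G\|\le2T$, we have $db\le2c_0dT/(L\kappa)$. In case (a) this gives $db\le1$, and $\|Q-I\|_\op\le2\gamma$ holds trivially. In case (b), the condition $s\le L/T^2$ gives $sdb\le\gamma$. In both cases $d(db)^2\le\kappa$, and Lemmas~\ref{lem:curv} and~\ref{lem:mom} apply.

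Apply Lemma~\ref{lem:curv} at $W^k$ to a fresh sample, independent of $G$ and $Q$. Average over $Q$ using Lemma~\ref{lem:mom}, and then over the sample. The error in \eqref{eq:mean} is multiplied by the nuclear norm of $B$, and $T(1+d/s)\le L'$. On the event $k<\tau$, we obtain
\[
\E[f(W^{k+1})|\calF^k,\tilde g^k]\le f(W^k)-\alpha\langle g^k,\tilde g^k\rangle+CL'\alpha^2\|\tilde g^k\|^2 .
\]
By Assumption~\ref{ass:noise}, for an absolute constant $C_1\ge1$,
\[
\E[f(W^{k+1})|\calF^k]\le f(W^k)-\frac\alpha2\|g^k\|^2+C_1L'\alpha^2(\|g^k\|^2+\sigma^2).
\]
Take $c_0=1/(128C_1)$, and let $\Gamma=\E\sum_{k<\min(\tau,K)}\|g^k\|^2$. Summing up to this stopping time, and using \eqref{eq:alpha} and $\alpha K\eps^2=64\Delta$, we get
\[
\frac\alpha2\Gamma\le\Delta+C_1L'\alpha^2(\Gamma+K\sigma^2)\le\Delta+\frac{\alpha\Gamma}{128}+\frac\Delta2 .
\]
Thus $\alpha\Gamma\le4\Delta$, and
\begin{equation}\label{eq:Gamma}
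\Gamma\le K\eps^2/16,\qquad L'\alpha^2(\Gamma+K\sigma^2)\le\Delta .
\end{equation}
By Markov's inequality, $\sum_{k<\min(\tau,K)}\|g^k\|^2\le K\eps^2$ with probability at least $15/16$. This proves (a).

\paragraph{The iterates stay in the ball.}
For (b), it remains to show that $\Pr(\tau\le K)\le1/8$. Let $Z_k=\|W^k-W^0\|^2=2d-2\langle W^0,W^k\rangle$. Then
\[
Z_{k+1}-Z_k=-2\langle W^{k\top}W^0,Q-I\rangle .
\]
The matrix $W^{k\top}W^0$ has nuclear norm $d$, and its skew-symmetric part has Frobenius norm at most $\sqrt{Z_k}$. On the event $k<\tau$, inequality \eqref{eq:mean} and Assumption~\ref{ass:noise} give
\[
\E[Z_{k+1}|\calF^k]\le Z_k+3\alpha\rho\|g^k\|+16\,d(1+d/s)\,\alpha^2(\|g^k\|^2+\sigma^2).
\]
Note that $1+d/s\le(d/\kappa)L'/L$. Summing, and using \eqref{eq:Gamma}, $\Delta\le2$ and $L\ge T^2$,
\[
\rho^2\Pr(\tau\le K)\le\E Z_{\min(\tau,K)}\le3\alpha\rho\sqrt{K\Gamma}+\frac{16d^2\Delta}{\kappa L}\le\frac{96\rho}\eps+\frac{32d^2}{\kappa T^2}.
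\]
The bound $\kappa\ge(d/\eps)^{2/3}$ gives $\rho\ge1000/\eps$. The bound $\kappa\ge d/\sqrt T$ gives $\rho^2\ge10^6d^2/(\kappa T^2)$. Hence $\Pr(\tau\le K)<1/8$.
\end{proof}

\subsection{The exponent in the smoothness constant is sharp}\label{app:sharp}

Let $T\ge2$, and let $W^0$ be any block-diagonal orthogonal matrix with leading block $I_2$. It can be chosen $O(1)$-spread. Let $\ell$ be the first entry of $h_T$, and consider the geodesic $W^0\expm(\theta A_{12})$.

For $a=0$, take $\phi(z)=z$, $h_0=e_1$ and no input. The loss is $\cos(T\theta)$, whose second derivative at $0$ is $-T^2$.

For $a\in\{\frac12,1\}$, take $\phi(z)=\int_{-\infty}^z(1-|2x|^{1/a})_+\,dx$, so that $\beta=2$ and $M:=\sup\phi\in[\frac12,\frac23]$. Put $z_*=T^{-a}/2$. Choose $h_0=(\phi(z_*),M,0,\dots,0)$ and the constant input $(z_*-\phi(z_*),2,-2,\dots,-2)$. For every $W$, the second neuron stays at $M$ and the later ones stay at $0$, so $|h_t|\le1$.

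At $\theta=0$, the first preactivation stays at $z_*$, where $\phi'=1-1/T$ and $\phi''=-(2/a)T^{a-1}$. The derivatives of the first neuron with respect to $\theta$ satisfy
\[
\dot z_t=\dot h_{t-1}+M,\qquad\dot h_t=\phi'\dot z_t,\qquad\ddot h_t=\phi'\cdot(\ddot h_{t-1}-\phi(z_*))+\phi''\dot z_t^2 .
\]
Since $(1-1/T)^{T-1}\ge1/3$, we get $\dot z_t\ge Mt/3$, and then $\ddot h_T\le-cT^{2+a}$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here constants may depend on $\delta$. The function will contain a chain of $n$ hidden directions. The field reveals a direction only at points where the force along the preceding one is nearly cancelled, and reaching such a point takes many rotations.

\paragraph{The function.}
Let $r=1$ in case (i) and $r=d$ in case (ii). Let $P$ consist of the first $r$ columns of $I$, and let $\mathcal V=\{\Omega P:\Omega^\top=-\Omega\}$. This space is orthogonal to $P$, and has dimension $d-1$ or $D$. Let $u_1,\dots,u_n$ be a uniformly random orthonormal family in $\mathcal V$.

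Fix three smooth nondecreasing functions with bounded first and second derivatives:
\begin{itemize}
\item $\chi$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$;
\item $\psi$, bounded and nonnegative, with $\psi'=4$ on $[-1,1]$;
\item $A$, vanishing on $[-\frac14,\frac14]$, with $A'\le1$ everywhere and $A'(y)=1$ for $|y|\ge\frac12$.
\end{itemize}
Let $H(x,y)=\chi(x)\psi(y)-\chi(-x)\psi(-y)$. Both partial derivatives of $H$ are nonnegative, and both vanish when $|x|\le\frac12$. Also, $\partial_yH=4$ when $|x|\ge1$ and $|y|\le1$. Put $C_0=\sup|\nabla H|$ and $M=2C_0/\delta$. With $y_0=1$, define
\[
\Phi_j(y)=\sum_{i=1}^j\big(H(y_{i-1},y_i)+20M\,A(y_i)\big),\qquad\Phi=\Phi_n .
\]
The partial derivatives of $\Phi_j$ are bounded by a constant. So is the spectral norm of its Hessian, which is tridiagonal. Finally, for $Z\in\R^{d\times r}$, set $y_i=\langle u_i,Z\rangle/\lambda$ and
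\[
\ell(Z)=\frac1\Lambda\big(r-\langle P,Z\rangle-\lambda^2\Phi(y)\big),\qquad f(W)=\ell(WP).
\]
Here $\Lambda$ is a large constant, $\lambda=2\Lambda\eps$, and $n=\lfloor c_1\Delta/\lambda^2\rfloor$ for a small constant $c_1$. We take $c_1$ small enough that $\lambda|\nabla\Phi|\le1$. The hypotheses ensure that $d$ is large and that $2\le n\le d/100$.

The gradient of $\ell$ has spectral norm at most $2/\Lambda$, and its Hessian has norm at most $C/\Lambda$. In case (i), Assumption~\ref{ass:net} therefore holds for large $\Lambda$, with $T=\beta=1$, $\phi(z)=z$, $h_0=e_1$ and no input. In case (ii), the second derivative of $f$ along $W\expm(t\Omega)$ has absolute value at most $(C+2)\|\Omega\|^2/\Lambda$, so $f$ is $1$-smooth.

Let $R=\|WP-P\|/\lambda$. Then $|y|\le R$, and
\[
\Lambda f(W)/\lambda^2\ge R^2/2-Cn-C\sqrt n\,R,\qquad f(I)\le0 .
\]
This gives $f(I)-\min f\le Cn\lambda^2\le\Delta$ for small $c_1$. It also gives
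\begin{equation}\label{eq:sublevel}
f(W)\le f(I)\quad\Longrightarrow\quad\|WP-P\|\le C\lambda\sqrt n .
\end{equation}

\paragraph{The field.}
Let $J_W(X)=\sk(W^\top XP^\top)$, a linear contraction, and define
\[
G_j(W)=J_W\Big(P/\lambda+\sum_{i\le j}\partial_i\Phi_j\,u_i\Big).
\]
The field $G_j$ depends only on $u_1,\dots,u_j$, and $\nabla f(W)=-(\lambda/\Lambda)WG_n(W)$.

Given $W$, let $j\ge0$ be the largest index with $|y_j|>\frac14$. If $j<n$, then $G_n(W)=G_{j+1}(W)$. In all cases $\|G_n(W)-G_j(W)\|\le C_0$, and this difference vanishes if $|y_j|\le\frac12$. Define
\[
\tilde G(W)=\begin{cases}G_j(W)&\text{if }\|G_j(W)\|\ge M,\\ G_n(W)&\text{otherwise,}\end{cases}
\qquad\tilde g(W)=-\frac\lambda\Lambda W\tilde G(W).
\]
In the first case $\|G_n(W)\|\ge M-C_0\ge C_0/\delta$, so $\tilde g$ is $\delta$-accurate.

For $1\le j\le n$, let $\tilde g_j$ be the field obtained by the same construction from $\Phi_j$ instead of $\Phi_n$. It depends only on $u_1,\dots,u_j$. Call $W$ \emph{$j$-revealing} if $|y_j|>\frac12$ and $\|G_j(W)\|<M$. The definitions give the following property.
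\begin{quote}
$(*)$ If $W$ is not $j$-revealing and $|y_i|\le\frac14$ for all $i>j$, then $\tilde g_j,\dots,\tilde g_n$ agree at $W$.
\end{quote}

\paragraph{Revealing points are far away.}
Let $N=\lfloor c_2d\rfloor$ in case (i) and $N=\lfloor c_2d^2/\log d\rfloor$ in case (ii), with $c_2$ small. Fix $u_1,\dots,u_{j-1}$ and $W$. We claim that, with probability at least $1-e^{-cd}$ over $u_j$, no point $W'=WQ$ with $Q$ a product of at most $N$ Givens rotations is $j$-revealing.

At a $j$-revealing point we have $\partial_j\Phi_j\ge20M$. Dividing $G_j$ by this coefficient shows that
\begin{equation}\label{eq:reveal}
\|J_{W'}(u_j+v)\|\le\tfrac1{20}\quad\text{for some }v\in\mathcal U:=\mathrm{span}(P,u_1,\dots,u_{j-1})\text{ with }\|v\|\le d^2 .
\end{equation}
The vector $u_j$ is uniform on the unit sphere of a subspace of $\mathcal V$ of codimension $j-1$. We use concentration on the sphere \cite[Ch.~5]{Vershynin} in the following form: in large dimension $m$, a nonnegative $1$-Lipschitz function with mean square at least $1/3$ is below $1/10$ with probability at most $e^{-cm}$.

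In case (i), $\sqrt2\|J_{W'}(X)\|$ is the distance from $X$ to the line through $W'e_1$. The vector $W'e_1$ lies in the span of at most $N+1$ columns of $W$. By \eqref{eq:reveal}, $u_j$ is then within $1/10$ of the span of $\mathcal U$ and these columns. This span has dimension at most $d/4$, so for each choice of columns the probability is at most $e^{-cd}$. A union bound over the $\binom d{N+1}$ choices proves the claim when $c_2$ is small.

In case (ii), round every angle to a multiple of $d^{-6}$. This changes $Q$ by at most $d^{-4}$ in spectral norm. The norm in \eqref{eq:reveal} thus stays below $1/10$ at one of at most $(7d^8)^N$ rounded points. Fix such a point $W'$. For skew-symmetric $X$ we have $J_{W'}(X)=(W'^\top X+XW')/2$, and a direct computation gives
\[
\sum_{j'<l'}\big\|J_{W'}(A_{j'l'}/\sqrt2)\big\|^2=\frac D2+\frac{(\tr W')^2-d}4\ge\frac D2-\frac d4 .
\]
Restricting $J_{W'}$ to the orthogonal complement of $u_1,\dots,u_{j-1}$ lowers this squared Hilbert-Schmidt norm by at most $n$. Projecting out $J_{W'}(\mathcal U)$ lowers it by at most $n$ again. Hence the distance from $J_{W'}(u_j)$ to $J_{W'}(\mathcal U)$ has mean square at least $1/3$, and it is below $1/10$ with probability at most $e^{-cD}$. A union bound proves the claim when $c_2$ is small.

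\paragraph{One link per $N$ rotations.}
Fix the internal randomness of the method. Let $W_j^k$ be its $k$th iterate when it is run with the field $\tilde g_j$, and set $W_0^0=I$. The matrix $W_j^k$ depends only on $u_1,\dots,u_j$. We claim that the following three events hold together with probability at least $3/4$.
\begin{enumerate}
\item For $1\le j<i\le n$ and $k\le nN$, we have $|y_i(W_j^k)|\le\frac14$.
\item For $1\le j<n$, no point within $N$ rotations of $W_{j-1}^{(j-1)N}$ is $j$-revealing.
\item In case (ii), $\|u_i\|_\op\le C/\sqrt d$ for all $i$.
\end{enumerate}
For the first event, condition on $u_1,\dots,u_j$. Then $u_i$ is uniform on a sphere of dimension at least $crd$, while $\|W_j^kP\|=\sqrt r$. Each of the at most $d^5$ inequalities fails with probability at most $2e^{-cd\lambda^2}$, which suffices because $d\ge C\eps^{-2}\log d$. The second event fails with probability at most $ne^{-cd}$, by the previous paragraph. So does the third, by the standard bound on the norm of a Gaussian matrix \cite[Ch.~4]{Vershynin}.

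On these events, the runs with fields $\tilde g_j,\dots,\tilde g_n$ coincide up to iterate $jN$, for each $1\le j<n$. Indeed, by induction they all pass through $W_{j-1}^{(j-1)N}$ with the same history. During the next $N$ steps of run $j$, the first two events and $(*)$ show that these fields give the same answers. Taking $j=n-1$, we conclude that the actual iterates satisfy $|y_n|\le\frac14$ for all $k\le(n-1)N$.

\paragraph{The gradient is large.}
At such an iterate $W$, let $i\ge1$ be the first index with $|y_i|<1$. Then $\partial_i\Phi\ge4$. Write $X=\sum_{j}\partial_j\Phi\,u_j$, so that $\|X\|\le\min\{1/\lambda,C\sqrt n\}$.

In case (i), let $w=We_1$. The projection of $e_1/\lambda+X$ onto $w^\perp$ has norm $\sqrt2\|G_n\|$. Its inner product with $u_i$ is
\[
\partial_i\Phi-\lambda y_i\langle e_1/\lambda+X,w\rangle\ge4-2=2 .
\]
In case (ii), suppose that $f(W)\le f(I)$. By \eqref{eq:sublevel} and the third event,
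\[
\langle G_n,u_i\rangle=\partial_i\Phi-y_i+\langle X,(W-I)u_i\rangle\ge3-Cn\lambda/\sqrt d\ge2,
\]
because $n\lambda\le1/\lambda$ and $d\lambda^2$ is large.

In both cases $\|G_n\|\ge1$, so $\|\nabla f(W)\|\ge\lambda/\Lambda=2\eps$. Since $(n-1)N\ge cN\Delta/\eps^2$, the theorem follows. \qed

\end{document}
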